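# Forest Harvesting on Rectangular Stands: Exact Minimum Cuts at Any Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum and Pathria solved two forest harvesting problems on a grid of $n$ cells by reducing them to a minimum cut. One problem penalizes the harvesting of adjacent cells, and the other rewards borders between harvested and unharvested cells. Their running time grows with the resolution of the grid. We remove this dependence for forests made up of $k$ rectangular *stands* aligned with the grid, where the values of a cell or border depend only on the stands involved and the border values are nonnegative. For integer data of magnitude at most $Q$, we solve both problems exactly with a number of arithmetic operations that is polynomial in $k$ and $\log Q$ and independent of $n$.

We also show that such a forest has a regular optimal layout. It consists of patches with horizontal, vertical and diagonal sides, and their number is polynomial in $k$. Each patch is entirely harvested, entirely retained, or harvested as a checkerboard. Some restriction on the shape of the stands is needed unless P = NP: with arbitrarily slanted stand boundaries, the second problem is NP-hard.

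**Additional Keywords:** forest harvesting, cell resolution, minimum cut, generalized independent set, succinct input

## Introduction

A forest inventory usually records stands, that is, tracts within which the trees are roughly alike. To plan a harvest with wildlife in mind, one lays a grid over the stands and decides which cells to cut. Hochbaum and Pathria (1997) studied two models of this decision.

**Problem 1: Cutover Adjacency.** Harvesting cell $v$ earns $H_v$. A cost $C_e$ is paid for each border $e$ whose two cells are both harvested. Large costs forbid such pairs altogether, as in Barahona, Weintraub and Epstein (1992).

**Problem 2: Edge Effects.** Cell $v$ earns $H_v$ if it is harvested and $U_v$ if it is not. A border $e$ earns $B_e$ if exactly one of its cells is harvested. This model is due to Hof and Joyce (1992), who took the three benefits to be constants.

Hochbaum and Pathria solved both problems in $O(n^2\log n)$ time on a grid of $n$ cells. They pointed out that the planner must weigh a finer grid against a longer computation. They also suggested that constant benefits might allow a faster algorithm and an optimal layout with a regular pattern. We confirm this suggestion, and we allow different constants in every stand.

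The meaning of "efficient" is important here. A map of $k$ rectangular stands has only $O(k\log n)$ bits of coordinates. An algorithm that looks once at every cell is therefore exponential in the length of the map. This applies to the $O(n\log^3 n)$ planar flow algorithm of Borradaile et al. (2017), and to the almost-linear algorithm of Chen et al. (2022). We want time polynomial in the length of the map. In particular, we must show that an optimal layout has a short description at all.

The closest result known to us is that of Aamand, Abrahamsen, Ahle and Rasmussen (2023), who find a largest packing of dominoes in a polyomino in time polynomial in the number of corners. By König's theorem, this gives the optimal value of Problem 1 when all harvestable cells have the same benefit and adjacent harvests are forbidden. Earlier, Pak, Sheffer and Tassy (2016), building on Thurston (1990), tested simply connected regions for domino tilings in time nearly linear in the perimeter. We allow arbitrary benefits and finite penalties. A single valuable cell can then pay for a very long seam between two checkerboard patterns, and the best position of that seam depends on the exact dimensions of the stands it crosses.

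Several ingredients are borrowed. Fixing cells from a linear relaxation goes back to Nemhauser and Trotter (1975) and Hammer, Hansen and Simeone (1984). Testing a planar flow through negative dual cycles follows Miller and Naor (1995), and saturating sources one at a time follows Borradaile and Wulff-Nilsen (2010). Our path problem is a lattice relative of the weighted region problem, which Mitchell and Papadimitriou (1991) solve approximately. Like them, we use the fact that shortest paths do not cross. Piecewise linear functions are passed through rectangular blocks by Clifford et al. (2019) to compare run-length encoded strings. The main new step is Lemma 7, which shows that a seam needs only a bounded number of reversals between corners of the map, apart from one periodic stretch.

We begin with formal definitions. We then reduce both problems to a minimum cut with only $O(k^2)$ sources and sinks, and from there to finding a negative closed walk. Next we show how to find such a walk without listing the cells. The two theorems follow, and a numerical example is given in the appendix.

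## Formal Description of the Problems

The forest is the rectangle $[0,n_1]\times[0,n_2]$, and $n=n_1n_2$. Cell $(i,j)$ is the unit square with lower left corner $(i,j)$. It is *black* if $i+j$ is even and *white* otherwise.

**Problem Name:** *Harvesting on a Stand Map*

**Instance:** *A partition of the forest into $k$ rectangles with integer corners, called stands, and integer data for Problem 1 or Problem 2, of magnitude at most $Q$ (where $Q\ge2$). The benefits of a cell depend only on its stand. The value $C_e$ or $B_e$ of a border is nonnegative and depends only on the stand, or pair of stands, containing its two cells. All numbers are written in binary.*

**Optimization Problem:** *Find a set $S$ of cells to harvest that maximizes the total value.*

Land outside an irregular rectilinear forest, or in its holes, is represented by stands with zero data.

As Hochbaum and Pathria showed, both problems amount to maximizing the *Generalized Independent Set* objective
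$$\mathsf{GIS}(S)=\sum_{v\in S}W_v-\sum_{e=\{u,v\}\subseteq S}P_e .$$
For Problem 1, take $W_v=H_v$ and $P_e=C_e$. For Problem 2, take $W_v=H_v-U_v+\sum_{e\ni v}B_e$ and $P_e=2B_e$, and add the constant $\sum_vU_v$.

**Definition:** A set of cells is a *patchwork of size $\ell$* if there are $\ell$ lines, each horizontal, vertical or of slope $\pm1$, and missing all cell centers, such that within each region they form, membership depends only on the color of the cell. The regions are the *patches*.

Sizes at most add under union and intersection. The value of a patchwork, or the capacity of the cut it defines, can be computed with a number of operations polynomial in $\ell$ and $k$. Indeed, it suffices to count cells of a given color in convex polygons with sides in these four directions, and these counts are sums of arithmetic progressions. We count integer division as an arithmetic operation.

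Extend every vertical side of a stand to a full line. Between consecutive lines at distance at least 12, call the three columns next to each line *narrow*, and let the others form one *wide strip*. Between closer lines, call all columns narrow. Treat rows in the same way. There are $O(k)$ narrow rows, narrow columns and wide strips.

We regard wide strips as closed sets. The intersection of a vertical and a horizontal wide strip is a *core*. A cell lying in both a narrow row and a narrow column is a *terminal*. There are $O(k^2)$ terminals.

All columns of a wide vertical strip have the same weights and penalties, including the borders on the two sides of the strip. The same holds for rows. The cells of a core, and those in the two adjoining rows or columns on each side, have a common weight $W$, and all four of their borders have a common penalty $P$.

## Minimum Cuts with Few Terminals

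### Removing the Other Cell Weights

Choose numbers $0\le f_e\le P_e$, and put $r_v=W_v-\sum_{e\ni v}f_e$. Expanding border by border gives
$$\mathsf{GIS}(S)=\sum_e f_e+\sum_v\max(r_v,0)-\mathsf{Loss}(S),$$
where $\mathsf{Loss}(S)$ is the sum of the following nonnegative charges:

- $f_e$ for each border with neither cell harvested;
- $P_e-f_e$ for each border with both cells harvested;
- $|r_v|$ for each unharvested cell with $r_v>0$ and each harvested cell with $r_v<0$.

We choose $f$ so that the last kind of charge matters only at terminals.

**Lemma 1** *In time polynomial in $k$ and $\log Q$ we can find $f$, and disjoint sets $Z_0,Z_1$ of nonterminal cells that are patchworks of size $O(k)$, such that:*

*(a) $f$ is the same in all columns of a wide vertical strip, including the borders on its sides, and likewise for rows. It is constant on the borders of the cells of each core.*

*(b) $r\ge0$ on $Z_1$, $r\le0$ on $Z_0$, and $r=0$ on all other nonterminal cells.*

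*(c) A border joining a cell of $Z_1$ to a cell outside $Z_0$ has $f_e=P_e$. A border joining a cell of $Z_0$ to a cell outside $Z_1$ has $f_e=0$.*

**Proof:** For a core with data $W,P$, let $\bar W$ be the point of $[0,4P]$ nearest to $W$. Set $f=\bar W/4$ on all borders of its cells. Put these cells in $Z_1$ if $W>4P$, and in $Z_0$ if $W<0$.

Next consider the cells of a wide vertical strip that lie in a maximal run of narrow rows. Set aside any row adjoining a core, and call it a *buffer*. Number the other rows consecutively. Use a variable $t_j$ for the borders between rows $j$ and $j+1$, and a variable $h_j$ for all other borders of cells in row $j$. Each cell has $c_j$ borders of the latter kind, all with the same penalty. Here $c_j=3$ next to a buffer and $c_j=2$ otherwise. Thus
$$r_j=W_j-t_{j-1}-t_j-c_jh_j,$$
with missing terms taken as zero.

Minimize $\sum_j|r_j|$, with each variable between zero and its penalty. This is a linear program of size $O(k)$. Write its objective as $\max\sum_jz_jr_j$ over $-1\le z_j\le1$, and take a saddle point. Then:

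- $z_j=1$ if $r_j>0$, and $z_j=-1$ if $r_j<0$;
- $t_j$ is at its upper bound if $z_j+z_{j+1}>0$, and is zero if this sum is negative;
- $h_j$ is at its upper bound if $z_j>0$, and is zero if $z_j<0$.

Putting the rows with $z_j=1$ in $Z_1$ and those with $z_j=-1$ in $Z_0$ gives (b) and (c) for these rows.

It remains to treat a buffer. Let $h$ and $t$ be the variables of the numbered row next to it. By optimality, $h$ is the point of $[0,P]$ nearest to $(W-t)/3$, where $0\le t\le P$. Give the two remaining borders of each buffer cell the value
$$g=\tfrac12\left(\tfrac34\bar W-h\right).$$
If $W\le0$ then $h=g=0$, and if $W\ge4P$ then $h=g=P$. Otherwise $(W-P)/3\le h\le W/3$, which gives $0\le g\le P$. The buffer cells have $r=W-\bar W$, and we assign them to $Z_0$ or $Z_1$ exactly as we did the core.

Treat the wide horizontal strips in the same way. No border is assigned conflicting values. The borders still unassigned join two terminals, and we give them $f=0$. ■

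Multiply all data by a common denominator, so that $f$ is integral. Let $\mathsf{Loss}'$ be $\mathsf{Loss}$ without the cell charges of nonterminals.

It suffices to minimize $\mathsf{Loss}'$. Given a minimizer, change it by harvesting $Z_1$ and retaining $Z_0$. By (b) and (c), every charge involving these cells becomes zero, and no other charge changes. The new layout has $\mathsf{Loss}\le\min\mathsf{Loss}'\le\min\mathsf{Loss}$, so it is optimal.

### The Cut Problem

Following Hochbaum and Pathria, represent $S$ by the set $X$ of harvested black cells and unharvested white cells. Across each border, place an arc of capacity $P_e-f_e$ from black to white and an arc of capacity $f_e$ from white to black. Let $\mathsf{Cap}(X)$ be the total capacity leaving $X$.

For a terminal $v$, put $\sigma_v=r_v$ if $v$ is black and $\sigma_v=-r_v$ if it is white. Call $v$ a *source* if $\sigma_v>0$ and a *sink* if $\sigma_v<0$. Then
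$$\mathsf{Loss}'(S)=\mathsf{Cap}(X)+\sum_{\text{sources }v\notin X}\sigma_v+\sum_{\text{sinks }v\in X}|\sigma_v|. \tag{1}$$

A *shipment* is an integer vector $d$ on the terminals with sum zero. A set $X$ is *violated* if $d(X)>\mathsf{Cap}(X)$, and *tight* if equality holds. The shipment is *feasible* if no set is violated.

**Lemma 2** *Suppose that a test either certifies that a given shipment is feasible or returns a violated set. Then a number of tests polynomial in $k$ and $\log Q$ yields a minimizer of (1). It is formed by unions and intersections from $O(k^4)$ of the returned sets.*

**Proof:** Start with $d=0$, and keep each $d_v$ between $0$ and $\sigma_v$. Call $v$ *open* while $d_v\ne\sigma_v$. Take the sources $i$ in turn, and for each one take the sinks $j$ in turn. Increase $d_i$ and decrease $d_j$ by the largest integer that respects the bounds and feasibility. This integer is found by binary search.

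If $i$ and $j$ both remain open, testing one more unit returns a set $X_{ij}$. By integrality, $X_{ij}$ is tight, contains $i$, and does not contain $j$. It stays tight during the rest of the turn of $i$, since $d(X_{ij})$ cannot decrease then.

Tight sets of a feasible shipment are closed under union and intersection, because $\mathsf{Cap}$ is submodular. If $i$ ends its turn open, let $X_i$ be the intersection of the $X_{ij}$ over the sinks still open. (An empty intersection is the whole forest.) Later shipments go only to sinks outside $X_i$, so $X_i$ stays tight.

The union $X^*$ of these sets is tight, contains every open source, and contains no open sink. By feasibility, (1) is at least $\sum_{\text{sources}}d_v$ for every $X$. The three properties of $X^*$ give equality. ■

## Negative Closed Walks

We now construct the test. A *walk* moves between lattice points of the forest by unit steps $\uparrow,\downarrow,\rightarrow,\leftarrow$. The *parity* of a point $(x,y)$ is that of $x+y$.

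Given $d$, choose an integer flow $\phi$ between adjacent cells, with $\phi(u,v)=-\phi(v,u)$, whose net outflow is $d$ at terminals and zero elsewhere. We ignore capacities and route $\phi$ only along narrow rows and narrow columns. It is then constant along each passage through a wide strip, so it is described by $O(k^2)$ numbers.

A step with cell $u$ on its left and cell $v$ on its right has *length* equal to the capacity of the arc $(u,v)$ minus $\phi(u,v)$. Steps on the perimeter of the forest have length zero.

**Lemma 3** *The shipment is infeasible if and only if some closed walk has negative length. If $\omega(v)$ is the winding number of such a walk about cell $v$, then one of the sets $\{v:\omega(v)\ge t\}$ is violated.*

**Proof:** The boundary of $X$, traversed with $X$ on the left, splits into closed walks of total length $\mathsf{Cap}(X)-d(X)$. So a violated set gives a negative closed walk.

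Conversely, a closed walk traverses the border of $u$ and $v$, with $u$ on the left, a net number of $\omega(u)-\omega(v)$ times. Two opposite traversals have total length $P_e\ge0$. Hence its length is at least $\sum_t(\mathsf{Cap}(X_t)-d(X_t))$, where $X_t=\{v:\omega(v)\ge t\}$. ■

The cell to the left of a horizontal step is black exactly when the step starts at an even point, whichever way it goes. For a vertical step the rule is reversed. Together with Lemma 1(a), this gives the only two properties of the lengths that we need.

**(L1)** A walk in a wide vertical strip keeps its length if we shift it horizontally by an even amount, or change the directions of some horizontal steps, provided that it stays in the strip. The same holds with the axes exchanged.

**(L2)** Each core has two numbers $a,b\ge0$. In the core, a horizontal step has length $b$ from an even point and $a$ from an odd point. For vertical steps the roles are exchanged.

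Along a walk in a core, the cheaper kind of step is thus alternately horizontal and vertical. The least length of $h$ horizontal and $v$ vertical steps is
$$\min(a,b)\,(h+v)+\tfrac12|a-b|\,|h-v-\varepsilon|, \tag{2}$$
where $\varepsilon\in\{-1,0,1\}$ is congruent to $h+v$ modulo 2 and depends only on the parities of the ends. It is attained by taking the cheaper kind until one kind runs out.

A walk is *monotone* if it does not use two opposite directions. A shortest monotone walk in a core therefore has length (2), and can be taken to be a diagonal staircase followed by a straight run.

### The Shape of a Negative Walk

All vertical lattice lines are *guide lines*, except those with $x_0+2\le x\le x_1-2$ for a wide strip $[x_0,x_1]$. Horizontal guide lines are defined likewise. A *guide point* is a lattice point on a guide line. A *node* is a guide point within distance 1 of a crossing of two guide lines. There are $O(k)$ guide lines and $O(k^2)$ nodes.

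A guide point that is not a node lies on exactly one guide line. If that line is vertical, the height of the point lies in $[y_0+3,y_1-3]$ for some wide horizontal strip $[y_0,y_1]$.

**Definition:** A *hook* is a walk of the form
$$\uparrow\ \rightarrow^s\ \uparrow\ \leftarrow^s\qquad\text{or}\qquad\rightarrow^s\ \uparrow\ \leftarrow^s\ \uparrow\qquad(s\ge0)$$
that lies in a wide horizontal strip and has all its points on vertical guide lines. Mirror images are allowed, and so is exchanging the axes. A *comb* consists of $m\ge0$ consecutive copies of a hook within one strip. A *link* is a walk between nodes consisting of at most five monotone walks, a comb, and at most five more monotone walks, joined at guide points.

We will show that links suffice. For Lemmas 4–6, assume that the lengths satisfy (L1) and (L2) and that no closed walk is negative. A walk between distinct points is *best* if it is shortest and, subject to that, has the fewest steps. A closed walk is *best* if it has the fewest steps among nonempty closed walks of length zero. A best walk repeats no point, except that a closed one returns to its start.

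A *horizontal reversal* is a pair of opposite horizontal steps with only vertical steps between them. It lies on the vertical line where the first step ends. It is *irregular* if this line is $x_0+1$ or $x_1-1$ for a wide strip $[x_0,x_1]$ and the second step leads away from the nearer side. Vertical reversals are defined likewise.

A walk is *normal* if all its reversals lie on guide lines, and an irregular reversal occurs only when the walk lies wholly in the strip concerned and has no other reversal of the same kind.

**Lemma 4** *Suppose that whenever a walk lies wholly in a wide strip, one of its ends is within distance 2 of a side of that strip. Then there is a normal walk with the same ends, length and number of steps. It is obtained by changing directions only within wide strips.*

**Proof:** Consider a maximal part inside a wide vertical strip $[x_0,x_1]$. Suppose that it goes from abscissa $x$ to abscissa $x'$ with $h$ horizontal steps. Let $x_0$, say, be the side closest to one of its ends. Then $\min(x,x')\le x_0+2$.

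If $h=|x-x'|$, the part has no horizontal reversal. Otherwise redirect its horizontal steps as follows. Go left to $\min(x,x',x_0+1)$, spend any surplus going back and forth between $x_0$ and $x_0+1$, and then go right to $x'$. By (L1) the length is unchanged.

An irregular reversal arises only if $\min(x,x')=x_0+2$ and $h=|x-x'|+2$. In that case neither end is on a side, so the part is the whole walk, and this is its only horizontal reversal.

Now do the same for the vertical steps. This does not change any abscissa. ■

Call a hook in a walk *inner* if it contains neither end of the walk.

**Lemma 5** *Let $\alpha$ be a normal part of a best walk, with no node except possibly at its ends. Then $\alpha$ contains an inner hook if either*

*(i) it has at least three horizontal reversals, or*

*(ii) it has a horizontal reversal that is not irregular, and both its ends lie on horizontal guide lines.*

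*The same holds with the axes exchanged.*

**Proof:** In case (i), take a horizontal reversal that is neither the first nor the last. It is not irregular, since $\alpha$ is normal. In case (ii), take the given reversal. Say that it goes right and then left.

The points between its two steps are on a vertical guide line and are not nodes. Their heights therefore lie in some range $[y_0+3,y_1-3]$. Since no point is repeated, there is at least one vertical step between the two steps, and all such steps go the same way, say up. If there are two or more, then $\uparrow\uparrow$ is an inner hook.

Otherwise extend the two horizontal steps to maximal runs, obtaining $\rightarrow^s\,\uparrow\,\leftarrow^t$. Under either hypothesis, this is preceded and followed by vertical steps, and the whole stretch avoids the ends of $\alpha$. Both of those steps go up, because a normal walk has no vertical reversal at these heights. With $s'=\min(s,t)$, the stretch contains
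$$\uparrow\ \rightarrow^{s'}\ \uparrow\ \leftarrow^{s'}\qquad\text{or}\qquad\rightarrow^{s'}\ \uparrow\ \leftarrow^{s'}\ \uparrow .$$

Suppose that one of its points is not on a vertical guide line. As the reversal is not irregular, $\alpha$ then contains a part $\rightarrow\rightarrow\beta\leftarrow\leftarrow$ from some $(x,y)$ to $(x,y+1)$, where $[x,x+2]\times[y,y+1]$ lies in a core.

The four displayed steps have total length $2(a+b)$. One downward step closes $\beta$, so $\beta$ has length at least $-(a+b)$. The part thus has length at least $a+b$. A single upward step is no longer and has fewer steps, a contradiction. So we have found an inner hook. ■

For a guide point $q$ that is not a node, let $e_q$ be a vector of length 2 along its guide line. The next lemma says that a hook lets us slide the rest of the walk either way.

**Lemma 6** *Let $\alpha$ be a normal walk with an inner hook and no node except possibly at its start. Suppose that it ends at a guide point $p$. Then there are nonempty walks from the start of $\alpha$ to $p+e_p$ and to $p-e_p$ whose average length is at most that of $\alpha$, and whose average number of steps equals that of $\alpha$.*

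**Proof:** We prove this for each initial part of $\alpha$ that includes the hook and ends at a guide point. At the end of the hook, delete the hook for one walk and repeat it for the other. By (L1) the averages are as claimed. Both walks contain the nonempty part before the hook.

Suppose that the claim holds at $q$, and let $q'$ be the next guide point of $\alpha$. Say that $q$ is on a vertical guide line.

If $q'$ is also on a vertical guide line, the part from $q$ to $q'$ meets no horizontal guide line. It can be shifted by $(0,\pm2)$ inside its wide strip, and (L1) gives the claim at $q'$.

If $q'$ is on a horizontal guide line, the part lies in a core. It is monotone because $\alpha$ is normal. It has $h\ge2$ horizontal and $v\ge2$ vertical steps, because $q$ and $q'$ are not nodes. Move both points two units towards the crossing of their guide lines, or both two units away from it. The new points lie in the core, and are joined by monotone walks with step counts $(h-2,v-2)$ and $(h+2,v+2)$. By (2), the least lengths of these walks average to the least length for $(h,v)$. This gives the claim at $q'$. ■

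**Lemma 7** *Suppose that the lengths satisfy (L1) and (L2). If there is a negative closed walk, then there is one that is a concatenation of links.*

**Proof:** Add the same positive amount to every step so that the minimum mean length of a cycle becomes zero. Properties (L1) and (L2) persist. It suffices to find a best closed walk made of links, since it is negative for the original lengths.

We use the following *exchange*. Suppose that a best walk contains a part $\alpha$ as in Lemma 6, followed by a comb of $m\ge1$ hooks. Replace $\alpha$ by each of the two walks from that lemma, and restore the connection by using $m+1$ or $m-1$ hooks. The extra hook fits in its strip because the end of $\alpha$ is not a node. The two resulting walks are nonempty. On average they are no longer than the original and have as many steps. Hence both are best, and one has a comb of $m+1$ hooks.

The exchange also applies to a part that follows a comb, because (L1) and (L2) persist when all steps are reversed.

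*Some best closed walk contains a node.* Suppose not. A closed walk lying wholly in a wide strip can be folded, by (L1), onto a side of the strip and the neighboring guide line. In particular, some best closed walk contains a guide point.

Among best closed walks written as a comb of $m\ge0$ hooks starting at a guide point $p$, followed by a part $\alpha$, choose one with $m$ largest. Say that $p$ is on a vertical guide line. Then both ends of $\alpha$ lie on this line, inside one wide horizontal strip. The part $\alpha$ must leave that strip, since otherwise folding would turn $p$ into a node.

Make $\alpha$ normal by Lemma 4. It leaves the strip and returns, so it has a vertical reversal, and this reversal is not irregular. By Lemma 5(ii), $\alpha$ has an inner hook. If $m=0$, starting the walk at that hook contradicts the choice of $m$. If $m\ge1$, the exchange contradicts it.

*Some best walk between two given nodes is made of links.* We include the case of a best closed walk from a node to itself, and use induction on the number of steps. If some best walk with the given ends has another node on it, split it there and apply induction.

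Otherwise, choose a best walk with these ends of the form $\alpha$, comb, $\beta$, with as many hooks in the comb as possible. If no such walk contains a hook, take $\alpha$ to be the whole walk. Each of $\alpha$ and $\beta$ has an end at a node, so Lemma 4 makes them normal.

By the choice of the comb and the exchange, neither has an inner hook. By Lemma 5(i), each has at most two reversals of each kind. Cutting at the reversals divides each into at most five monotone walks, joined at guide points. The walk is therefore a link. ■

### Computing the Shortest Links

A *table* assigns a number or $+\infty$ to each guide point. It has *size* $M$ if its finite values are given by $M$ *pieces*. A piece is a linear function on the points of one parity in a segment of a guide line.

**Lemma 8** *Given a table $F$ of size $M$, the table*
$$F'(q)=\min\{F(p)+\text{length of }\alpha:\ \alpha\text{ is a monotone walk from }p\text{ to }q\}$$
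*has size polynomial in $M$ and $k$, and can be computed with polynomially many operations. The same holds for combs in place of monotone walks.*

**Proof:** It suffices to treat walks going right and up. Let $g_i$ and $g'_j$ be the coordinates of the guide lines, in increasing order. Divide the lattice points into *blocks* $g_i\le x<g_{i+1}$, $g'_j\le y<g'_{j+1}$, with the last line in each direction forming blocks of its own. A block is a point, a row, a column, or part of a core. Its guide points form its left and bottom sides.

A monotone walk visits a sequence of $O(k)$ blocks, its *route*. Cut the walk where it enters each block, and call the parts *hops*. The last hop is a run along a side.

Identify a point on a side by $z=x-y$. A hop in a core has least length (2), where $h-v=z'-z$. Any other hop is a run with alternating step lengths, followed by at most one more step. In every case the least length of a hop from $z$ to $z'$ has the form
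$$\kappa+\lambda z+\lambda'z'+\gamma\,|z'-z-\varepsilon|,\qquad\gamma\ge0, \tag{3}$$
with $z$, $z'$ and $z'-z$ confined to bounded intervals. Only $\kappa$ and $\varepsilon\in\{-1,0,1\}$ depend on the parities of $z$ and $z'$, and $\varepsilon\equiv z'-z\pmod 2$.

*One hop.* Fix the parities. The minimum over $z$ of a table plus (3) is attained at an end of a piece, at an end of the allowed range, or at $z'-\varepsilon$. Each candidate is either constant or of the form $z'$ minus a constant. The result is thus a lower envelope of polynomially many linear pieces, and is computed with polynomially many operations.

A comb built from a given hook also has the form (3), with $\gamma=0$. There are $O(k)$ hooks for each guide line, strip and parity. This proves the claim for combs.

For monotone walks, process the blocks from lower left to upper right. The values of $F'$ on a block follow from $F$ and from the values on its left and lower neighbors, using a constant number of hops and minima. After each block, merge pieces so that there are as few as possible. We must show that their number stays below a fixed polynomial. Since we can take a lower envelope afterwards, we may fix one piece of $F$ and one target side.

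*Few routes are needed.* Choose optimal walks consistently, so that two of them that meet coincide up to the meeting point. Consider two that end on the target side. Suppose that the route of the first lies strictly above and to the left of the route of the second at one stage, and that the opposite holds at a later stage.

The walks must meet between these stages, and hence coincide at the earlier one. This is impossible, since a walk going right and up cannot contain one point strictly above and to the left of another. The routes are therefore totally ordered from upper left to lower right. Each change of route passes over at least one block, so there are $O(k^2)$ routes.

*Each route gives few pieces.* Fix a route with $m$ hops. For each feasible choice $\pi$ of parities at the ends of the hops, let $F_\pi(z)$ be the least total value of a sequence of hops ending at $z$. It arises from a linear function by three operations:

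- adding a linear function;
- infimal convolution with $\gamma|t-\varepsilon|$ on an interval;
- restriction to an interval.

Hence $F_\pi$ is convex on its parity class. We claim that there is a set $\Lambda$ of at most $2m+1$ real numbers, independent of $\pi$, with the following properties. For $\mu\notin\Lambda$, the function $F_\pi(z)-\mu z$ has a unique minimizer $z_\pi(\mu)$. This minimizer is constant on each interval of $\mathbb R\setminus\Lambda$. For any two choices $\pi,\pi'$,
$$|z_\pi(\mu)-z_{\pi'}(\mu)|\le2m+1 .$$

The claim follows by induction on the hops. Adding a linear function shifts $\mu$ by an amount independent of $\pi$. Under infimal convolution, minimizers add. The minimizer of $\gamma|t-\varepsilon|-\mu t$ changes only at $\mu=\pm\gamma$, and varies by at most 2 with the parities. Finally, restriction moves a minimizer to the nearest allowed point, and the ends of the allowed range vary by at most 1 with the parity.

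Fix one choice $\pi_0$, and mark the $O(m)$ values taken by $z_{\pi_0}$. Consider an interval whose distance from every mark exceeds $2m+1$. If it lies beyond the extreme marks, every $F_\pi$ is infinite there. Otherwise all the functions $z_\pi$ jump over it at the same element of $\Lambda$, so every $F_\pi$ is linear there with that slope.

Thus $\min_\pi F_\pi$ is linear on each parity class of such an interval. Only $O(m^2)$ points lie closer to the marks. The route therefore contributes $O(m^2)$ pieces, which completes the proof. ■

**Corollary 1** *A shipment can be tested with a number of operations polynomial in $k$. If it is infeasible, the test returns a violated patchwork of size polynomial in $k$.*

**Proof:** For each node, start with the table that is zero there and infinite elsewhere. Apply Lemma 8 five times for monotone walks, once for combs, and five more times for monotone walks. This gives the shortest link to every node. The number of applications is constant, so all sizes remain polynomial.

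Run the Bellman–Ford algorithm on the nodes with these lengths, including loops. By Lemmas 3 and 7, it finds a negative cycle exactly when the shipment is infeasible. Tracing back through the hops gives a negative closed walk made of polynomially many straight runs, staircases and combs.

The winding number about a cell is the signed count of vertical steps to its right in its row. A vertical run or a staircase contributes $\pm1$ on a region bounded by horizontal, vertical and diagonal lines. A comb contributes a constant on a few rectangles, together with alternating values along $O(k)$ single rows or columns. Along one row or column, alternating values depend only on color.

Each level set of the winding number is therefore a patchwork of polynomial size, and there are polynomially many such sets. We evaluate them all and return a violated one. ■

## Efficient Algorithms for the Forest Harvesting Problems

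### Rectangular Stands

**Theorem 1** *Consider Problem 1 or Problem 2 on a map of $k$ rectangular stands aligned with the grid. Suppose that the data are integers of magnitude at most $Q$, that they depend only on the stands, and that the border values are nonnegative.*

*An optimal layout and its value can be computed with a number of arithmetic operations that is polynomial in $k$ and $\log Q$ and independent of the number $n$ of cells. The total running time is polynomial in $k$, $\log Q$ and $\log n$.*

*The layout is a patchwork whose size is polynomial in $k$ alone. Each patch is entirely harvested, entirely retained, or harvested in one of the two checkerboard patterns.*

**Proof:** Pass to Generalized Independent Set and apply Lemma 1. Lemma 2, with the test of Corollary 1, gives a minimizer $X$ of (1) that is a patchwork of size polynomial in $k$.

Converting $X$ to $S$ complements the white cells, which preserves patchworks. Harvesting $Z_1$ and retaining $Z_0$ adds $O(k)$ lines and gives an optimal layout. Within a patch there is one decision for the black cells and one for the white cells, which gives the four patterns.

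Apart from the small linear programs of Lemma 1, the numbers stored are coordinates, counts of cells, and sums of polynomially many (in $n$) weights, capacities and flows. They have polynomial length. ■

The constant benefits of Hof and Joyce are a special case, on any rectilinear forest, with $k$ proportional to its number of corners. The version of Problem 1 that forbids adjacent harvests is also covered, by choosing costs larger than every benefit.

### Slanted Stands

Now let the stands be arbitrary polygons with rational vertices, and assign each cell to the stand containing its center. The cells still form a grid, so the problem is still a minimum cut. Nevertheless, Theorem 1 does not extend to such maps unless P = NP. The proof encodes choices by congruences, a device familiar from Stockmeyer and Meyer (1973).

**Theorem 2** *For polygonal stands, with coordinates and data written in binary, computing the optimal value of Problem 2 is NP-hard.*

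**Proof:** Take a graph on vertices $1,\dots,\nu$ with at least one edge. Assign distinct small primes to its edges, and let $M$ be their product. Let $p_v$ be the product of the primes on the edges at $v$. Choose $0\le c_v<p_v$ so that, modulo the prime of each edge, one endpoint has residue 0 and the other has residue 1.

By the Chinese remainder theorem, a set of congruences $\xi\equiv c_v\pmod{p_v}$ has a common solution exactly when the corresponding vertices are independent.

Use a forest with columns $0,\dots,2M+2$ and $N=2M(\nu+1)$ rows. For each $v$, call the cells
$$\bigl(2(c_v+tp_v)+2,\ \ 2Mv+t\bigr),\qquad 0\le t<M/p_v,$$
*special*. Their centers are collinear, one in each of a range of consecutive rows. A thin parallelogram containing these centers and no others forms a stand.

Let $K=4\nu M+1$ and $L=KN+1$. Borders of special cells have benefit $K-1$. Borders inside the first column or inside the last column have benefit $L$. All other borders have benefit $K$. Cell $(0,0)$ has $H=L$, cell $(2M+2,0)$ has $U=L$, and all other cell benefits are zero. These data are described by polynomially many polygonal stands.

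Represent a layout by $X$ as before, and count the benefit that it forgoes. A border is forgone exactly when it separates $X$ from its complement. A straight vertical cut, with $X$ on the left, forgoes at most $KN<L$. So in an optimal layout $X$ contains the first column and avoids the last, and at least one border is cut in every row.

A cut with more than $N$ borders forgoes at least $K(N+1)-4\nu M>KN$. An optimal cut therefore has exactly $N$ borders, and is a straight vertical line. A line next to column $2\xi+2$, where $0\le\xi<M$, forgoes $KN$ minus the number of congruences satisfied by $\xi$. The other two lines forgo $KN$. The least forgone benefit is thus $KN$ minus the size of a largest independent set. ■

## Concluding Remarks

For a forest of uniform rectangular stands, the resolution of the grid affects our running time bound only through the lengths of the numbers. It does not affect the bound on the number of patches in the optimal layout. Three issues remain.

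1. The degree of our polynomial is large, mainly because Lemma 8 is applied eleven times in succession. We have not tried to reduce it. On grids of ordinary size, a direct minimum cut computation remains the practical method.

2. Within a stand, horizontal and vertical borders have the same value, as is natural for square cells. We used this in Lemma 1 and through (L2). We do not know whether Theorem 1 holds when the two values are unrelated.

3. Theorem 2 uses slopes with very large denominators. It leaves open the case of a fixed set of directions, such as stands with horizontal, vertical and diagonal sides.

## Appendix 1. A Numerical Example

This example shows how a diagonal seam arises even though all stand boundaries are horizontal or vertical.

**Instance:** We use Problem 1. A central stand occupies $[1,m_1+1]\times[1,m_2+1]$, where $m_1=3\cdot10^6$ and $m_2=10^6$. Its cells have benefit 4, and all their borders have cost 4.

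The stand is surrounded by a frame one cell wide. The lower left and upper right cells of the frame have zero data, which leaves two L-shaped rims. Let $L=10^7$. Borders inside a rim cost $2L$. A rim cell has benefit $L$ for each neighbor in its rim, plus 1 for each neighbor in the central stand. Finally, add $L$ to the benefit of one black cell of the upper left rim and of one white cell of the lower right rim.

**Solution:**

1. *Remove the cell weights.* Take $f=1$ on the borders of central cells and $f=L$ inside the rims. Then $r=0$ except at the two favored cells, which become a source and a sink of size $L$.

2. *Pass to walks.* A layout with loss less than $L$ has the upper left rim inside $X$ and the lower right rim outside $X$. Its boundary contains a walk across the central stand from $(1,1)$ to $(m_1+1,m_2+1)$. Here $a=1$ and $b=3$. By (2), a walk with $h$ horizontal and $v$ vertical steps has length at least $(h+v)+|h-v|\ge2m_1$.

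3. *Read off the layout.* A diagonal staircase followed by a horizontal run attains this bound. Harvest the black cells above the walk and the white cells below it. The loss is $6\cdot10^6$, whereas a seam that follows the rims loses $8\cdot10^6$.

## References

[1] Aamand A., M. Abrahamsen, T. D. Ahle, and P. M. R. Rasmussen. 2023. Tiling with Squares and Packing Dominos in Polynomial Time. ACM Transactions on Algorithms, 19(3). arXiv:2011.10983.

[2] Barahona F., A. Weintraub, and R. Epstein. 1992. Habitat Dispersion in Forest Planning and the Stable Set Problem. Operations Research, 40:14–21.

[3] Borradaile G., P. N. Klein, S. Mozes, Y. Nussbaum, and C. Wulff-Nilsen. 2017. Multiple-Source Multiple-Sink Maximum Flow in Directed Planar Graphs in Near-Linear Time. SIAM Journal on Computing, 46(4):1280–1303.

[4] Borradaile G. and C. Wulff-Nilsen. 2010. Multiple Source, Single Sink Maximum Flow in a Planar Graph. arXiv preprint.

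[5] Chen L., R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. 2022. Maximum Flow and Minimum-Cost Flow in Almost-Linear Time. Proceedings of FOCS 2022, 612–623.

[6] Clifford R., P. Gawrychowski, T. Kociumaka, D. P. Martin, and P. Uznański. 2019. RLE Edit Distance in Near Optimal Time. Proceedings of MFCS 2019.

[7] Hammer P. L., P. Hansen, and B. Simeone. 1984. Roof Duality, Complementation and Persistency in Quadratic 0–1 Optimization. Mathematical Programming, 28:121–155.

[8] Hochbaum D. S. and A. Pathria. 1997. Forest Harvesting and Minimum Cuts: A New Approach to Handling Spatial Constraints. Forest Science, 43(4):544–554.

[9] Hof J. G. and L. A. Joyce. 1992. Spatial Optimization for Wildlife and Timber in Managed Forest Ecosystems. Forest Science, 38(3):489–508.

[10] Miller G. L. and J. Naor. 1995. Flow in Planar Graphs with Multiple Sources and Sinks. SIAM Journal on Computing, 24(5):1002–1017.

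[11] Mitchell J. S. B. and C. H. Papadimitriou. 1991. The Weighted Region Problem: Finding Shortest Paths Through a Weighted Planar Subdivision. Journal of the ACM, 38(1):18–73.

[12] Nemhauser G. L. and L. E. Trotter. 1975. Vertex Packings: Structural Properties and Algorithms. Mathematical Programming, 8:232–248.

[13] Pak I., A. Sheffer, and M. Tassy. 2016. Fast Domino Tileability. Discrete & Computational Geometry, 56:377–394. arXiv:1507.00770.

[14] Stockmeyer L. J. and A. R. Meyer. 1973. Word Problems Requiring Exponential Time. Proceedings of STOC 1973, 1–9.

[15] Thurston W. P. 1990. Conway's Tiling Groups. American Mathematical Monthly, 97(8):757–773.
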